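# A Short Proof of the Convex and Concave Speedup for the RNA Structure Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Eppstein, Galil, and Giancarlo showed that a two dimensional recurrence for RNA secondary structure can be solved in time $O(n^2 \log^2 n)$ when its weight function is convex or concave. Their bound falls to $O(n^2 \log n \log\log n)$ when the function is also simple, meaning that the point where one candidate overtakes another can be computed directly. We give a short, self-contained proof of their theorem, and the factor $\log\log n$ disappears. Because every interval $[a,2a)$ with $a \ge 1$ contains a power of two, the recurrence splits into one dimensional recurrences, and a linked list solves each of these. A variant of the argument saves a further factor of $\log n$ in both cases.

## Introduction

One of the best understood problems in dynamic programming is the evaluation of

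$$e[t] = \min_{2 \le d < t-s} v[d] + w(d,t), \qquad t = 2, \ldots, 2n. \tag{1}$$

Here $s \ge 0$ is a fixed integer, which we call the *delay*, and an empty minimum is $+\infty$. The problem is to be solved *on line*: step $t$ must produce $e[t]$ while reading only the entries $v[d]$ with $d < t-s$. The real-valued weight function $w$ is called *concave* if

$$w(x,y) + w(x',y') \le w(x,y') + w(x',y) \qquad \text{whenever } x \le x' \le y \le y', \tag{2}$$

and *convex* if the opposite inequality always holds.

For $c<d$, the difference $w(d,u)-w(c,u)$ is therefore nonincreasing in $u \ge d$ when $w$ is concave, and nondecreasing when $w$ is convex. So for real $p$ and $q$, the outcome of the test $q+w(d,u) < p+w(c,u)$ changes at most once as $u$ runs from $d$ to $2n$. Binary search finds this *split point* in time $O(\log n)$. Following [5], we call a convex or concave $w$ *simple* if split points can be computed directly, in constant time.

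Our subject is the two dimensional recurrence

$$E[i,j] = \min_{\substack{1 \le i' < i \\ 1 \le j' < j}} D[i',j'] + w(i'+j',\, i+j), \qquad 2 \le i,j \le n, \tag{3}$$

which arises in predicting RNA secondary structure without multiple loops [5, 11]. The first row and column of $E$ are given, and $D[i,j]$ becomes available only when $E[i,j]$ is known. Entries of $v$, $D$, and $E$ may be $+\infty$. Throughout, we charge constant time for an arithmetic operation or comparison, for an evaluation of $w$, and for obtaining $D[i,j]$ from $E[i,j]$.

The main result of Eppstein, Galil, and Giancarlo [5, Theorem 2] is that recurrence 3 can be solved in time $O(n^2\log^2 n)$ for convex or concave $w$, and in time $O(n^2 \log n\log\log n)$ for simple $w$. (We quote the bounds from their proof, since the printed statement drops an exponent.) They divide the region below each diagonal into rectangles, cut the rectangles into strips, and bound the number of strips. They then merge the strips into partitions stored in balanced trees or van Emde Boas structures.

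Faster algorithms followed. Aggarwal and Park [2] obtained time $O(n^2\log n)$ by building on the recursive matrix searching algorithm of [1]. Larmore and Schieber [9] used a multilevel decomposition of the matrix to solve recurrence 3 at the cost of $O(n)$ one dimensional problems. With on-line matrix searching, this gives $O(n^2)$ for concave $w$ and $O(n^2\alpha(n))$ for convex $w$, where $\alpha$ is the inverse Ackermann function. A sparse version is solved in [6] by divide and conquer with a dynamic minimization structure.

We prove the theorem of [5] from a single identity, lemma 1, which writes $E[i,j]$ as the minimum of $O(\log n)$ outputs of recurrence 1. The algorithm is one loop over the diagonals. It needs no partition of the matrix, recursion, matrix searching, sorting, or search trees, and it treats convex and concave weights together. The proof is complete at theorem 2. The last section is a supplement, showing that the same idea also yields a reduction as efficient as that of Larmore and Schieber.

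The contribution is the proof, not the time bounds, and its ingredients are old. Taking minima of $D$ along diagonals is due to Waterman and Smith [11]. Sharing the candidates between rows and columns comes from [5]. Covering an interval by two overlapping windows whose length is a power of two is the sparse table method for range minima; see [3]. The algorithm of lemma 2 is essentially that of Galil and Giancarlo [7] (see also [8, 10]), and we prove it in full. What we have not seen elsewhere is the use of such windows, anchored at a row or a column, to turn recurrence 3 into recurrence 1.

## Windows Along a Diagonal

In this section $w$ is arbitrary. *Diagonal* $d$ consists of the points whose coordinates sum to $d$. We set $D = +\infty$ outside the $n \times n$ matrix, and let $s$ range over the powers of two $1,2,4,\ldots$ that are less than $2n$.

On diagonal $d$, consider the window of $s$ points just before row $i$, and the window of $s$ points just before column $j$. Their minima are

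$$P_s[i,d] = \min_{1 \le a \le s} D[i-a,\; d-i+a], \qquad Q_s[j,d] = \min_{1 \le b \le s} D[d-j+b,\; j-b]. \tag{4}$$

Using these as inputs, define

$$R_s[i,t] = \min_{2 \le d < t-s} P_s[i,d] + w(d,t), \qquad C_s[j,t] = \min_{2 \le d < t-s} Q_s[j,d] + w(d,t). \tag{5}$$

Each sequence $R_s[i,\cdot]$ and $C_s[j,\cdot]$ is an instance of recurrence 1 with delay $s$.

**Lemma 1.** For $2 \le i,j \le n$,

$$E[i,j] = \min_s\; \min\bigl(R_s[i,\,i+j],\; C_s[j,\,i+j]\bigr). \tag{6}$$

Proof: Write the points of the matrix as $(i-a,j-b)$, and substitute $d=i+j-a-b$ in equations 4 and 5. Then each of the three quantities in equation 6 is a minimum of the same expression, $D[i-a,j-b]+w(i+j-a-b,\,i+j)$, taken over the points with

$$\begin{aligned}
&a \ge 1 \text{ and } b \ge 1 &&\text{for } E[i,j],\\
&1 \le a \le s < a+b &&\text{for } R_s[i,i+j],\\
&1 \le b \le s < a+b &&\text{for } C_s[j,i+j].
\end{aligned}$$

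The second and third conditions each imply the first. Conversely, if $1 \le a \le b$, let $s$ be the power of two in $[a,2a)$. Then $a \le s < 2a \le a+b < 2n$, so the second condition holds. If $1 \le b \le a$, the third holds by symmetry. •

**Theorem 1.** For any $w$, recurrence 3 can be solved by running $O(n\log n)$ on-line instances of recurrence 1 with the same $w$, together with $O(n^2\log n)$ other work.

Proof: The values $P_1$ and $Q_1$ are entries of $D$. Halving a window gives

$$P_{2s}[i,d] = \min\bigl(P_s[i,d],\, P_s[i-s,d]\bigr), \tag{7}$$

where $P_s[i,d]=+\infty$ for $i \le 1$. The same equation holds for $Q$. For $t=2,\ldots,2n$ we do the following.

(1) For all $s$ and all $1 \le i,j \le n$, run step $t$ of the instances $R_s[i,\cdot]$ and $C_s[j,\cdot]$.

(2) Obtain $E$ on diagonal $t$ from equation 6 or from the initial values, and from it obtain $D$ on diagonal $t$.

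(3) Compute all $P_s[i,t]$ and $Q_s[j,t]$ by equation 7, in increasing order of $s$.

Step 1 reads $P$ and $Q$ only on diagonals before $t$, where they are already known. There is one instance for each pair of a value of $s$ and a row or column, so there are $O(n \log n)$ instances. Steps 2 and 3 take time $O(n\log n)$ per diagonal. •

## Convex and Concave Weights in One Dimension

It remains to solve recurrence 1. This is the only place where convexity or concavity is used.

**Lemma 2.** If $w$ is convex or concave, recurrence 1 can be solved on line in total time $O(n\log n)$, for any delay. If $w$ is also simple, the time is $O(n)$.

Proof: Write $f_d(u)=v[d]+w(d,u)$. At step $t$ we *admit* the index $d=t-s-1$, unless $d<2$ or $v[d]=+\infty$. Let $F$ be the pointwise minimum of $f_c$ over the indices $c$ admitted so far. Until the first admission we output $+\infty$. From then on we keep the remaining positions $t,\ldots,2n$ divided into *runs* of consecutive positions, stored in order in a doubly linked list. Each run is labeled with an index $c$ such that $F=f_c$ on that run. The first admission creates a single run.

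Suppose a later index $d$ is to be admitted. It exceeds every index $c$ already admitted, so on the remaining positions

$$f_d - F = \max_c\,(f_d-f_c)$$

is nondecreasing if $w$ is convex, and nonincreasing if $w$ is concave. The set $W$ of remaining positions at which $f_d<F$ is thus a prefix in the first case and a suffix in the second.

Starting from the corresponding end of the list, we delete runs as long as both of their endpoints lie in $W$. If we stop at a run, say with label $c$, then $W$ does not extend beyond it. One split point computation finds the positions of this run at which $f_d<f_c$, and we trim them off. If $W$ is nonempty, we then add it to the list as one run labeled $d$. The list now represents the new $F$.

To finish step $t$, we read $e[t]=F(t)$ from the first run and remove position $t$, deleting the run if it becomes empty. Each step creates at most one run, so there are at most $2n$ deletions in all. Apart from deletions, a step takes constant time and at most one split point computation. •

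**Theorem 2.** If $w$ is convex or concave, recurrence 3 can be solved in time $O(n^2\log^2 n)$. If $w$ is also simple, it can be solved in time $O(n^2\log n)$.

Proof: Apply lemma 2 to each of the $O(n \log n)$ instances of theorem 1. •

This proves both parts of the theorem of [5]. Their bound $O(n^2\log n\log\log n)$ follows even if a split point takes time $O(\log\log n)$ to compute.

## Sharing Instances Among Rows

The algorithm above uses space $O(n^2\log n)$, and gives every row its own instance at every scale. We now save a factor of $\log n$ in both time and space by letting nearby rows share their instances. The pairs used below form a one dimensional version of the well-separated pairs of [4].

Let $N$ be the least power of two with $N \ge n$, and build a complete binary tree whose leaves are the rows $1,\ldots,N$. The rows below a node form a *band*. A *link* is a pair $(A,B)$ of bands of equal size, such that $B$ is one of the next four bands of that size after $A$. There are $O(n)$ bands and links. The *span* of a link is $\sigma=\max B-\min A$. Define

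$$M_A[d]=\min_{i' \in A} D[i',\,d-i'], \qquad X_{A,B}[t]=\min_{2 \le d<t-\sigma} M_A[d]+w(d,t). \tag{8}$$

Thus $X_{A,B}$ is an instance of recurrence 1 with delay $\sigma$. We make the symmetric definitions for columns.

**Lemma 3.** For $2 \le i,j \le n$, $E[i,j]$ is the minimum of $X_{A,B}[i+j]$ over the row links with $i \in B$ and the column links with $j \in B$.

Proof: As in lemma 1, a row link with $i\in B$ accounts for the points $(i-a,j-b)$ of the matrix with $i-a\in A$ and $\sigma<a+b$. Such a point has $1\le a\le\sigma$, and hence $b\ge1$, so it is one of the points considered in recurrence 3.

Conversely, take a point with $1\le a\le b$, and let $s$ be the power of two with $2s\le a+1<4s$. Let $A$ and $B$ be the bands of size $s$ containing $i-a$ and $i$. They form a link because $s\le a<4s$. This link accounts for the point, because

$$\sigma\le a+2(s-1)\le 2a-1<a+b.$$

Column links, and points with $1 \le b\le a$, are symmetric. •

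**Theorem 3.** For any $w$, recurrence 3 can be solved by running $O(n)$ on-line instances of recurrence 1 with the same $w$, together with $O(n^2)$ other work. If $w$ is convex or concave, this takes time $O(n^2\log n)$ and space $O(n^2)$. If $w$ is also simple, the time is $O(n^2)$.

Proof: For each diagonal $t$ in turn, we first run step $t$ of every $X_{A,B}$. Each band $B$ then takes the minimum of the at most four values $X_{A,B}[t]$ and of the value passed down by its parent, if it has one, and passes the result to its children. By lemma 3, each entry $E[i,j]$ on diagonal $t$ with $i,j \ge 2$ is the smaller of the results at row $i$ and at column $j$. Finally we obtain $D$ on this diagonal, and compute all $M_A[t]$ by passing minima up the two trees.

The work outside the instances is $O(n)$ per diagonal. The time bounds follow from lemma 2, and each band and each instance needs space $O(n)$. •
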